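\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\title{Worst-Case Optimal Backtracking for Additive Schwarz Methods\\ with Exact Local Solvers on Smooth Nondegenerate Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park proposed a backtracking strategy for additive Schwarz methods and asked which value of its adjustment parameter $\rho$ gives the fastest convergence.
We answer this question for the worst-case asymptotic rate, assuming exact local solvers and a convex energy that is twice continuously differentiable near its minimizer with a coercive Hessian.
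Let $\kappa$ be the additive Schwarz condition number.
We determine the worst-case convergence factor exactly for $1/\kappa<\rho\le 1/16$.
As $\kappa\to\infty$, the best parameter in $(0,1)$ is asymptotic to $(\Lambda\kappa)^{-1/2}$, and its speed-up over the plain method tends to $\Lambda=4.5911\ldots$, the root of $(\Lambda-1)\log(\Lambda-1)=\Lambda$.
The corresponding limit is $2$ both for $\rho=1/2$ and for exact line search.
Thus a very coarse search beats an exact one, but no choice of $\rho$ improves the order in $\kappa$.
The acceptance criterion is not the cause of this barrier.
For quadratic energies and in exact arithmetic, we give step sizes that are computed from energy values, satisfy the criterion, and match $m$ conjugate gradient iterations within $2m$ iterations.
\end{abstract}

\section{Introduction}
We consider additive Schwarz methods for the optimization problem
\begin{equation}\label{model}
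\min_{u\in V}E(u),
\end{equation}
where $V$ is a Hilbert space and $E$ is proper, convex, lower semicontinuous, and coercive.
A minimizer is denoted by $u^*$.
These methods solve local problems on subspaces in parallel and add a multiple $\tau$ of the sum of the local corrections to the current iterate.

For linear problems, the convergence rates of Schwarz methods are described by exact identities~\cite{TW,XZ}.
For convex problems, upper bounds were developed in~\cite{Park20,TX}, and a sharp identity for successive methods on composite quadratic problems was obtained recently in~\cite{Park26}.
Much less is known when $\tau$ is chosen adaptively.

Motivated by full backtracking for gradient methods~\cite{CC,Nesterov,SGB}, Park~\cite{Park22} proposed to select $\tau$ from a geometric grid with ratio $\rho\in(0,1)$ by a criterion that involves only energy values.
In his experiments, this performed about as well as the momentum method of~\cite{Park21}.
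His convergence estimates depend on an average over the accepted step sizes, about which the theory says only that they are at least the plain step size $\tau_0$.
The size of the gain was therefore unknown, and the best choice of $\rho$ was posed as an open problem~\cite[section~6]{Park22}.

There is a large literature on acceleration by step sizes.
For quadratic problems with condition number $\kappa$, exact line search and the best constant step both have the worst-case factor $(\kappa-1)/(\kappa+1)$~\cite{Akaike,dKGT}.
Chebyshev steps~\cite{Young} and steps distributed according to the arcsine law~\cite{Kalousek,PZ} replace $\kappa$ by $\sqrt\kappa$.
Relaxing an exact line search is known to help in practice~\cite{RS}.
For general smooth convex functions, see~\cite{AP,JH} on prescribed schedules and~\cite{Adaptive} on adaptive ones.
These works study other step size rules.
To the best of our knowledge, the worst-case rate of backtracking on a coarse grid has not been determined, even for Armijo's rule~\cite{Armijo} on quadratics.

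This paper solves the problem of~\cite{Park22} for exact local solvers and energies that are $C^2$ near $u^*$ with a coercive Hessian.
Let $S(\rho,\kappa)$ be the worst-case asymptotic rate of backtracking divided by that of the plain method, and let $\Lambda=4.5911\ldots$ be the solution of
\begin{equation}\label{Lambda}
(\Lambda-1)\log(\Lambda-1)=\Lambda .
\end{equation}
We compute $S(\rho,\kappa)$ exactly for $1/\kappa<\rho\le1/16$ (Theorem~\ref{Thm:exact}) and bound it for the other values of $\rho$.
It follows that
\[
\max_{0<\rho<1}S(\rho,\kappa)=\Lambda-(\Lambda-1)\sqrt{\Lambda/\kappa}+O(1/\kappa),
\qquad \rho_{\rm opt}\sim(\Lambda\kappa)^{-1/2},
\]
as $\kappa\to\infty$ (Theorem~\ref{Thm:optimal}).
For the values $\rho=0.5,0.7,0.9$ tested in~\cite{Park22}, the limiting speed-up lies between $2$ and $2.1$.
The fixed choice $\rho=1/16$ already gives about $4.11$.
For quadratic energies our upper bounds hold at every iteration and in any dimension.
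For nonquadratic energies they are asymptotic.

The mechanism is as follows.
When $\rho$ is small, the method takes short steps until the residual is smooth, and then a long step that excites higher frequencies again.
The criterion acts as a feedback that balances the decay of the lowest mode against the growth of the most unstable one.
The resulting polynomials also govern projective Euler methods~\cite{GK} and cyclic step sizes~\cite{Oymak}, where the pattern of steps is prescribed.
Here we must control every pattern that backtracking can produce.

The paper is arranged as follows.
Section~\ref{Sec:ASM} describes the method and its form for quadratic energies.
Section~\ref{Sec:upper} proves convergence estimates.
Section~\ref{Sec:optimal} gives matching examples and identifies the optimal parameter.
Section~\ref{Sec:nonlinear} extends the results to nonquadratic energies.
Section~\ref{Sec:Ritz} shows that the same criterion admits step sizes that compete with conjugate gradients.
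Section~\ref{Sec:conclusion} contains concluding remarks.

\section{Additive Schwarz methods with backtracking}\label{Sec:ASM}
Let $V=\sum_{k=1}^NV_k$ with closed subspaces $V_k$.
The method of~\cite{Park22} is built on the inequality
\begin{equation}\label{test}
E\Big(v+\tau\sum_{k=1}^Nw_k\Big)\le(1-\tau N)E(v)+\tau\sum_{k=1}^NE(v+w_k).
\end{equation}

\begin{assumption}[strengthened convexity]\label{Ass}
A number $\tau_0\in(0,1]$ is given such that \eqref{test} holds for all $v$ of finite energy, all $w_k\in V_k$, and all $\tau\in(0,\tau_0]$.
\end{assumption}

The value $\tau_0=1/N$ is always valid, and coloring often gives a larger one~\cite{Park20}.

\begin{algorithm}[{backtracking with exact local solvers \cite[section~3]{Park22}}]\label{Alg}
Choose $u^{(0)}$ of finite energy and $\rho\in(0,1)$, and set $\tau^{(0)}=\tau_0$.
For $n=1,2,\dots$, do the following.
\begin{enumerate}
\item Compute $w_k\in\arg\min_{w\in V_k}E(u^{(n-1)}+w)$ for $1\le k\le N$.
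\item Let $\tau^{(n)}$ be the first of $\tau^{(n-1)}/\rho,\ \tau^{(n-1)},\ \rho\tau^{(n-1)},\dots$ that satisfies \eqref{test} with $v=u^{(n-1)}$.
\item Set $u^{(n)}=u^{(n-1)}+\tau^{(n)}\sum_kw_k$.
\end{enumerate}
\end{algorithm}

The \emph{plain method} uses $\tau^{(n)}=\tau_0$ throughout.
We write
\[
R=1/\rho,\qquad t_n=\tau^{(n)}/\tau_0,\qquad e_n=u^{(n)}-u^*.
\]
By Assumption~\ref{Ass}, $t_n=R^{j_n}$ with an integer $j_n\ge0$.
Iteration $n$ tests $2+j_{n-1}-j_n$ step sizes, so $n$ iterations need at most $2n$ tests, whatever $\rho$ is.
We may therefore compare values of $\rho$ by iteration counts.

\begin{remark}
Some restriction on the local solvers is needed for a guaranteed gain.
The framework of~\cite{Park22} allows $N=1$ and $\tau_0=1$ with a gradient step as an inexact local solver.
If $E$ is strictly convex and the correction is nonzero, then \eqref{test} rejects every $\tau>1$, and backtracking coincides with the plain method.
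\end{remark}

Until Section~\ref{Sec:nonlinear}, let $E(u)=\frac12a(u,u)-\langle b,u\rangle$, where $a$ is a bounded, symmetric, and coercive bilinear form.
Let $P_k$ be the $a$-orthogonal projection onto $V_k$, and set
\[
T=\tau_0\sum_{k=1}^NP_k .
\]
The right-hand side of \eqref{test} minus its left-hand side equals
$\frac\tau2\big(\sum_k\|w_k\|_a^2-\tau\|\sum_kw_k\|_a^2\big)$.
At $v=u^*+e$ the local corrections are $w_k=-P_ke$.
For $\tau=t\tau_0$, this difference becomes
\begin{equation}\label{slack}
\frac t2\big(a(Te,e)-t\,a(Te,Te)\big),
\end{equation}
and the new error is $(I-tT)e$.
Assumption~\ref{Ass} thus gives $T\le I$.
Moreover, $\lambda_{\min}(T)=\tau_0/C_0^2>0$, where $C_0$ is the best stable decomposition constant in the energy norm~\cite[Chapter~2]{TW}.
Hence $1/\lambda_{\min}(T)$ is the additive Schwarz condition number of~\cite{Park20,Park22}.

We fix an upper bound $\kappa\ge16$ for this number and put $\mu=1/\kappa$, so that the spectrum of $T$ lies in $[\mu,1]$.
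Errors are measured in the norm $\|e\|=a(T^{-1}e,e)^{1/2}$, which satisfies $\mu\|e\|^2\le\|e\|_a^2\le\|e\|^2$.

\begin{definition}
The \emph{worst-case factor} $q(\rho,\kappa)$ is the supremum of $\limsup_n\|e_n\|^{1/n}$ in Algorithm~\ref{Alg}.
It is taken over all quadratic energies, decompositions, valid $\tau_0$, and initial guesses with $\lambda_{\min}(T)\ge\mu$.
Since the plain method has the worst-case factor $1-\mu$, we define the \emph{speed-up} by
\[
S(\rho,\kappa)=\frac{\log q(\rho,\kappa)}{\log(1-\mu)} .
\]
\end{definition}

\section{Convergence estimates}\label{Sec:upper}
Let $\sigma$ be the spectral measure of $e$, so that $\|p(T)e\|^2=\int p^2\,d\sigma$ for every polynomial $p$.
By \eqref{slack}, the step $t$ is accepted if and only if
\[
Q_t(\sigma):=\int\lambda^2(1-t\lambda)\,d\sigma(\lambda)\ge0 .
\]
Note that $Q_t$ is nonincreasing in $t$.
In order to pass to limits later, we allow ties to be resolved either way.

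\begin{definition}\label{Def:run}
An \emph{admissible run} consists of a finite positive measure $\sigma_0$ on $[\mu,1]$ and steps $t_0,\dots,t_n\in\{1,R,R^2,\dots\}$ such that the measures $d\sigma_i=(1-t_i\lambda)^2d\sigma_{i-1}$ satisfy, for $1\le i\le n$,
\begin{itemize}
\item[(A)] $Q_{t_i}(\sigma_{i-1})\ge0$;
\item[(B)] $Q_{Rt_i}(\sigma_{i-1})\le0$ if $t_i\le t_{i-1}$.
\end{itemize}
We write $d_i=\sigma_i([\mu,1])^{1/2}$.
\end{definition}

Algorithm~\ref{Alg} generates admissible runs with $d_i=\|e_i\|$.
Condition (B) applies whenever $t_i=1$.
The next two lemmas record what acceptance and rejection say about the error.

\begin{lemma}\label{Lem:accept}
If $Q_t(\sigma)\ge0$ and $\sigma\ne0$, then $t\mu\le1$ and
$\int(1-t\lambda)^2d\sigma\le e^{-2t\mu}\int d\sigma$.
\end{lemma}
\begin{proof}
Integrating the identity $(1+y)(1-y)^2=(1-y)-y^2(1-y)$ with $y=t\lambda\ge t\mu$ gives
$(1+t\mu)\int(1-t\lambda)^2d\sigma\le(1-t\mu)\int d\sigma$.
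It remains to use $(1-t\mu)/(1+t\mu)\le e^{-2t\mu}$.
\end{proof}

\begin{lemma}\label{Lem:mass}
\begin{itemize}
\item[(a)] If $Q_{1/\beta}(\sigma)\le0$ and $0<\lambda_1<\beta\le1$, then
$\sigma([\mu,1])\le\kappa^2(\beta-\lambda_1)^{-1}\sigma([\lambda_1,1])$.
\item[(b)] If $\mu<\rho\le1/2$ and $Q_R(\sigma)\ge0$, then $\sigma([\mu,1])\le2\sigma([\mu,2\rho-\mu])$.
\end{itemize}
\end{lemma}
\begin{proof}
In (a), the inequality $\int\lambda^2(\beta-\lambda)d\sigma\le0$ implies
\[
\mu^2(\beta-\lambda_1)\,\sigma([\mu,\lambda_1))\le(1-\beta)\,\sigma([\lambda_1,1]).
\]
Add $\mu^2(\beta-\lambda_1)\sigma([\lambda_1,1])\le\beta\,\sigma([\lambda_1,1])$ to obtain the claim.
In (b), the function $\lambda^2(\rho-\lambda)$ is at most $\rho^2(\rho-\mu)$ on $[\mu,1]$ and at most $-\rho^2(\rho-\mu)$ for $\lambda>2\rho-\mu$.
Its integral is nonnegative, so the latter region carries at most half of the mass.
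\end{proof}

We now introduce the quantity that will turn out to be the worst-case factor.
Suppose that $\mu<\rho\le1/4$, and set
\[
s=\frac{\rho-\mu}{1-\rho}\in\Big(0,\frac13\Big).
\]
Let $f\in(0,1)$ be the solution of
\begin{equation}\label{f}
f\log\frac fs+(1-f)\log\frac{1-f}{1+s}=0 .
\end{equation}
The left-hand side is convex in $f$, negative at $0$, and positive at $1$.
Hence the root is unique and simple, and it depends continuously on $s$.
It will be the frequency of long steps.
Define
\begin{equation}\label{qstar}
q_*=(1-\mu)^{1-f}(1-\mu/\rho)^f ,
\end{equation}
together with
\[
z=\frac fs,\quad \alpha=\frac{1-f}{1+s},\quad \lambda_*=\rho+f(1-\rho),\quad
\gamma_0=-\log(1-\mu),\quad\gamma_*=-\log q_* .
\]
These definitions and \eqref{f} give
\begin{equation}\label{relations}
z^f\alpha^{1-f}=1,\qquad 1-\lambda_*=\alpha(1-\mu),\qquad \lambda_*-\rho=z(\rho-\mu).
\end{equation}
We also use the decreasing function $\phi(v)=v^{-1}\log(1+v)$, $v>0$.

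\begin{lemma}\label{Lem:poly}
For $\mu<\rho\le1/4$, the following hold.
\begin{itemize}
\item[(a)] $(1-\lambda)^{1-f}|1-R\lambda|^f\le q_*$ on $[\mu,1]$, with equality at $\mu$ and $\lambda_*$.
\item[(b)] $2\le z<\Lambda-1$ and $1/4\le\alpha<1$.
\item[(c)] $\gamma_*-\gamma_0=z\mu\,\phi(\mu/s)<3.6\mu$.
\item[(d)] $z\to\Lambda-1$ if and only if $s\to0$, and $z=(\Lambda-1)(1-\Lambda s/2)+O(s^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
The function in (a) decreases on $[\mu,\rho]$.
On $[\rho,1]$ it is maximal at $\lambda_*$, where it equals $q_*$ by \eqref{relations}.

Put $v=1/\alpha-1=s(1+z)/(1-sz)>0$.
Then \eqref{f} reads
\begin{equation}\label{psi}
\psi(z):=\frac{z\log z}{1+z}=\phi(v).
\end{equation}
The function $\psi$ is nonpositive on $(0,1]$ and increasing on $[1,\infty)$.
It satisfies $\psi(\Lambda-1)=1$ and $\psi(2)=\phi(3)$.
Since $0<\phi<1$, we have $1<z<\Lambda-1$.
If $z<2$, then \eqref{psi} gives $v>3$, whereas the formula for $v$ and $s<1/3$ give $v<3$.
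Hence $z\ge2$ and $v\le3$, which proves (b).

Part (c) follows from $\gamma_*-\gamma_0=f\log\frac{1-\mu}{1-R\mu}=f\log(1+\mu/s)$.
For (d), note that $v\ge s$ and that $v=O(s)$ as $s\to0$, so the equivalence follows from \eqref{psi}.
The expansion follows from $\psi'(\Lambda-1)=1/(\Lambda-1)$, $\phi(v)=1-v/2+O(v^2)$, and $v=\Lambda s+O(s^2)$.
\end{proof}

To each step we assign the decay that it will guarantee for the low frequencies:
\[
\ell(1)=\gamma_0,\qquad \ell(R)=-\log(1-R\mu),\qquad \ell(t)=t\mu\quad(t\ge R^2).
\]
The key lemma implies that any sequence of steps which is slow on the low frequencies is fast on all the high frequencies.

\begin{lemma}\label{Lem:key}
Let $\mu<\rho\le1/16$.
Let $\lambda_1\in[\rho-\mu,\rho)$ with $\lambda_1>\mu$, and let
$\gamma_0<\gamma\le\min\{\gamma_*,-\log(1-\lambda_1)\}$.
For $\lambda\in[\lambda_1,1)$, set
\[
h_\lambda(t)=-\log|1-t\lambda|,\qquad c_\lambda=\frac{h_\lambda(1)-\gamma}{\gamma-\gamma_0}\ge0 .
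\]
Then every $t\in\{1,R,R^2,\dots\}$ with $t\mu\le1$ satisfies
\begin{equation}\label{key}
h_\lambda(t)-\gamma+c_\lambda\big(\ell(t)-\gamma\big)\ge0 .
\end{equation}
If in addition $t>1$, then $\ell(t)\ge\gamma$.
\end{lemma}
\begin{proof}
For $t=1$, \eqref{key} is an equality.

Let $t=R$.
Since $\gamma_*=(1-f)\gamma_0+f\ell(R)$, the number $f'=(\gamma-\gamma_0)/(\ell(R)-\gamma_0)$ lies in $(0,f]$.
In particular, $\ell(R)>\gamma$.
Inequality \eqref{key} is trivial for $\lambda=\rho$, and otherwise it is equivalent to
$(1-f')h_\lambda(1)+f'h_\lambda(R)\ge\gamma$.
This holds with $0$ in place of $f'$ by the choice of $\gamma$, and with $f$ in place of $f'$ by Lemma~\ref{Lem:poly}(a).
It is affine in $f'$, so it holds in between.

Let $t\ge R^2$.
Then $\mu\le\rho^2\le\rho/16\le1/256$, and Lemma~\ref{Lem:poly}(c) gives $\gamma<4.7\mu<0.02$.
We also have $\lambda\ge15\rho/16\ge15\mu$ and $t\ge256$.
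Therefore
\[
h_\lambda(1)-\gamma\ge\lambda-4.7\mu\ge0.68\lambda,\qquad \ell(t)-\gamma\ge0.98\,t\mu,\qquad y:=t\lambda\ge15 .
\]
With $\gamma-\gamma_0<3.6\mu$, we get $c_\lambda(\ell(t)-\gamma)\ge0.18y$.
Finally, $0.18y\ge\log(y-1)+0.02$ holds at $y=15$, and hence for all $y\ge15$ by comparing derivatives.
\end{proof}

We are ready to prove the main estimate.

\begin{theorem}\label{Thm:upper}
Let $\mu<\rho\le1/16$.
For every $\bar q>\max\{1-\rho,q_*\}$ there is a constant $C=C(\bar q,\rho,\kappa)$ such that all admissible runs satisfy $d_n\le C\bar q^{\,n}d_0$.
If in addition $\rho\ge6\mu$, then $q_*>1-\rho$ and
\begin{equation}\label{explicit}
d_n\le2\kappa^{9/(\rho\kappa)}\,q_*^n\,d_0 .
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $d_0=1$ and $d_n>0$.
Then $t_i\mu\le1$ for $1\le i\le n$ by Lemma~\ref{Lem:accept}.
Take $\lambda_1$ and $\gamma$ as in Lemma~\ref{Lem:key}, and set $c=c_{\lambda_1}$ and $K=\kappa(\rho-\lambda_1)^{-1/2}\ge1$.
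We follow the low and the high frequencies separately:
\[
A_i=e^{\gamma i}\sigma_i([\mu,2\rho-\mu])^{1/2},\qquad
B_i=e^{\gamma i}\sigma_i([\lambda_1,1])^{1/2},\qquad
X_i=\sum_{j=1}^i\big(\ell(t_j)-\gamma\big).
\]

First, we claim that
\begin{equation}\label{low}
A_i\le e^{\gamma-\ell(t_i)}A_{i-1},\qquad\text{and hence}\qquad A_i\le e^{-X_i}.
\end{equation}
For $t_i\in\{1,R\}$, this holds because $|1-t_i\lambda|\le1-t_i\mu$ on $[\mu,2\rho-\mu]$.
For $t_i\ge R^2$, the integrand of $Q_{t_i}$ is negative to the right of this interval.
The restriction of $\sigma_{i-1}$ to the interval therefore still satisfies (A), and Lemma~\ref{Lem:accept} applies to it.

Next, summing \eqref{key} gives $e^{\gamma i}\prod_{j=1}^i|1-t_j\lambda|\le e^{c_\lambda X_i}$ for $\lambda\in[\lambda_1,1)$.
Using $c_\lambda\ge c$ and continuity at $\lambda=1$, we obtain
\begin{equation}\label{high}
B_i\le e^{cX_i}\qquad\text{if }X_i\le0 .
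\end{equation}

Put $D=K^{1/(1+c)}$, and suppose that $t_{i+1}=1$.
By (B) and Lemma~\ref{Lem:mass}(a), $A_i\le KB_i$.
If $X_i\le0$, then \eqref{low} and \eqref{high} give $A_i^{1+c}\le e^{-cX_i}Ke^{cX_i}=K$.
If $X_i>0$, then $A_i\le1$.
In both cases $A_i\le D$, so $A_{i+1}\le e^\gamma D$.
If instead $t_{i+1}>1$, then $A_{i+1}\le A_i$ by \eqref{low}.
By induction, $A_i\le e^\gamma D$ for all $i$.

If $t_{i+1}=1$, then $B_{i+1}\le B_i$, because $1-\lambda_1\le e^{-\gamma}$.
If $t_{i+1}>1$, then $Q_R(\sigma_i)\ge0$, and Lemmas~\ref{Lem:accept} and~\ref{Lem:mass}(b) give
\[
B_{i+1}\le e^{\gamma(i+1)}d_i\le\sqrt2\,e^\gamma A_i\le\sqrt2\,e^{2\gamma}D .
\]
Hence this bound holds for every $B_i$.
The two intervals cover $[\mu,1]$ and $e^\gamma\le16/15$, so
\begin{equation}\label{general}
e^{\gamma n}d_n\le\sqrt3\,e^{2\gamma}D\le2K^{1/(1+c)} .
\end{equation}
Taking $\lambda_1$ close to $\rho$ and the largest allowed $\gamma$ proves the first assertion.

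If $\rho\ge6\mu$, choose $\lambda_1=\rho-\mu$.
Then $K=\kappa^{3/2}$ and
\[
-\log(1-\lambda_1)-\gamma_0\ge\rho-2\mu\ge2\rho/3\ge4\mu>\gamma_*-\gamma_0 .
\]
Thus $q_*>1-\rho$, and we may take $\gamma=\gamma_*$.
Since $1/(1+c)\le3.6\mu/(2\rho/3)\le6\mu/\rho$, \eqref{general} yields \eqref{explicit}.
\end{proof}

For $\rho$ of order $\kappa^{-1/2}$, the prefactor in \eqref{explicit} tends to $2$ as $\kappa\to\infty$.
The estimate therefore involves no long initial phase.
A weaker rate holds for every $\rho$.

\begin{proposition}\label{Prop:two}
Let $\rho\in(0,1)$ and $\gamma=2\mu/(1+4\mu/\rho)$.
All admissible runs satisfy $d_n\le Ce^{-\gamma n}d_0$ with $C=C(\rho,\kappa)$.
\end{proposition}
\begin{proof}
For $t\ge1$ and $0<\lambda\le1$, we have
\begin{equation}\label{tangent}
\log|1-t\lambda|\le\max\{-t\lambda,\ t\lambda-2\}\le\lambda(t-2).
\end{equation}
Call an index $i<n$ \emph{blocked} if $t_{i+1}<2$ and $t_{i+1}\le t_i$.
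We claim that $d_i\le Ke^{-\gamma i}d_0$ at a blocked index, where $K=2\kappa\rho^{-1/2}$.

Let $H=t_1+\dots+t_i$.
If $\mu H\ge\gamma i$, the claim follows from Lemma~\ref{Lem:accept}.
Otherwise, \eqref{tangent} gives, for $\lambda\ge\rho/4$,
\[
\prod_{j=1}^i|1-t_j\lambda|\le\exp\Big(-\frac\rho4\Big(2-\frac\gamma\mu\Big)i\Big)=e^{-\gamma i}.
\]
By (B), $Q_{2R}(\sigma_i)\le0$.
The claim now follows from Lemma~\ref{Lem:mass}(a) with $\beta=\rho/2$ and $\lambda_1=\rho/4$.

After the last blocked index, or from the start if there is none, the steps increase strictly until they are at least $2$, and they never fall below $2$ again.
The number of these steps that are below $2$ is thus bounded in terms of $\rho$.
Since $\gamma\le2\mu$, Lemma~\ref{Lem:accept} completes the proof.
\end{proof}

\section{The optimal adjustment parameter}\label{Sec:optimal}
In this section, we construct problems on which Algorithm~\ref{Alg} is slow.
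All of them have four unknowns, two subspaces, and $\tau_0=1/2$.

Let $\mu\le\lambda_-<\lambda_+\le1-\mu$, and let $E(u)=\frac12|u|^2$ on $\mathbb R^2\oplus\mathbb R^2$.
In each plane choose two lines, with the cosine of their angle equal to $|1-2\lambda_-|$ in the first plane and to $|1-2\lambda_+|$ in the second.
Let $V_k$ be the sum of the $k$th lines.
Then $T=\frac12(P_1+P_2)$ has the eigenvalues $\lambda_\pm$ and $1-\lambda_\pm$, all in $[\mu,1]$.

For an error whose spectral measure has the two atoms $\lambda_\pm$, set
\[
r=\frac{\lambda_+^2\sigma(\{\lambda_+\})}{\lambda_-^2\sigma(\{\lambda_-\})},\qquad
\theta(t)=\frac{t\lambda_+-1}{1-t\lambda_-}\quad(0\le t<1/\lambda_-).
\]
The function $\theta$ increases strictly from $\theta(0)=-1$.
Steps $t\ge1/\lambda_-$ are rejected.
For the other steps,
\begin{equation}\label{dynamics}
t\text{ is accepted}\iff r\theta(t)\le1,\qquad\text{and taking }t\text{ replaces }r\text{ by }r\theta(t)^2 .
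\end{equation}

\begin{lemma}\label{Lem:cycle}
If $\rho\le1/4$, then $q(\rho,\kappa)\ge1-\max\{\rho,\mu\}$.
If $\mu<\rho\le1/4$, then there is an example with $\lim_n\|e_n\|^{1/n}=q_*$.
\end{lemma}
\begin{proof}
If $e_0$ is an eigenvector with an eigenvalue $\lambda>\rho$, then every step greater than $1$ is rejected, and the factor is $1-\lambda$.
Letting $\lambda$ decrease to $\max\{\rho,\mu\}$ proves the first claim.

For the second, take $\lambda_-=\mu$ and $\lambda_+=\lambda_*$.
This is allowed because $1-\lambda_*\ge(1-\mu)/4\ge\mu$.
By \eqref{relations}, $\theta(1)=-\alpha$ and $\theta(R)=z$.
If $R^2\mu<1$, then also
\begin{equation}\label{third}
\theta(R^2)=\frac{\lambda_*-\rho^2}{\rho^2-\mu}>\frac{\lambda_*-\rho}{\rho(\rho-\mu)}=\frac z\rho .
\end{equation}

Start with any $r\in I:=(\alpha^2/z,z]$.
We show by induction that $r$ stays in $I$ and that only the steps $1$ and $R$ occur.
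If $r>1/z$, the step is $1$, and $\alpha^2r\in I$.
If $r\le1/z$ and $R^2$ is not accepted, the step is $R$, and $z^2r\in(\alpha^2z,z]\subset I$.
The step $R^2$ is tried only directly after a step $R$, when $r>\alpha^2z$.
It is then rejected, since either $R^2\mu\ge1$, or $r\theta(R^2)>\alpha^2z^2/\rho\ge1$ by \eqref{third} and Lemma~\ref{Lem:poly}(b).

Let $m_n$ be the number of steps equal to $R$ among the first $n$.
Since $r$ stays in $I$, the quantity $m_n\log z+(n-m_n)\log\alpha$ is bounded.
By \eqref{relations}, it equals $(m_n-fn)\log(z/\alpha)$, so $m_n=fn+O(1)$.
Both components of $e_n$ are therefore comparable to $q_*^n$.
\end{proof}

Theorem~\ref{Thm:upper} and Lemma~\ref{Lem:cycle} together give the exact worst-case factor.

\begin{theorem}\label{Thm:exact}
For $1/\kappa<\rho\le1/16$, we have
\[
q(\rho,\kappa)=\max\{1-\rho,\,q_*\},
\]
where $q_*$ is given by \eqref{f} and \eqref{qstar}.
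If in addition $\rho\ge6/\kappa$, then $q(\rho,\kappa)=q_*$, and this value is attained with two subspaces in dimension four.
\end{theorem}

\begin{remark}
Suppose that $6\mu\le\rho\le1/16$ and $\rho^2<\mu$; for large $\kappa$, this covers the optimal parameter found below.
Then the worst case needs no special initial guess.
Only the steps $1$ and $R$ can occur.
If the fraction of steps equal to $R$ is at most $f$, then $\prod_{i\le n}|1-t_i\mu|\ge q_*^n$.
Otherwise $\prod_{i\le n}|1-t_i\lambda_*|\ge q_*^n$, because $R\lambda_*-1=z(1-R\mu)>1$.
Hence $\|e_n\|^{1/n}\to q_*$ whenever $\mu$ and $\lambda_*$ are eigenvalues of $T$ that are present in $e_0$.
\end{remark}

On a fine grid, backtracking can be trapped at the constant step
\[
t_\rho=\min\{R^j:R^j\ge2,\ j\in\mathbb N\}.
\]
Note that $2\le t_\rho\le4$ for $\rho\ge1/4$.

\begin{lemma}\label{Lem:trap}
For every $\epsilon\in(0,1)$ there is $\kappa_0$ such that
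$q(\rho,\kappa)\ge1-(1+\epsilon)t_\rho\mu$
for all $\kappa\ge\kappa_0$ and all $\rho\in[1/4,1)$.
\end{lemma}
\begin{proof}
Let $\lambda_-\in[\mu,(1+\epsilon)\mu]$ and $\lambda_+=2/t_\rho-\lambda_-\in[3/8,1-\mu]$.
Then $\theta(t_\rho)=1$.
Suppose that $r=1$ at some iteration and that the preceding step is at least $t_\rho$.
By \eqref{dynamics}, all subsequent steps equal $t_\rho$, and the convergence factor is $1-t_\rho\lambda_-$.
It remains to reach this state from $t_0=1$.

Let $J$ be the largest integer with $R^J\le\sqrt\kappa$.
For large $\kappa$, we have $t_\rho\le R^J<1/\lambda_-$.
Set $\Pi_j=\prod_{i=1}^j\theta(R^i)^2$, and suppose for the moment that $\Pi_J\ge1$.
The sequence $\Pi_j$ starts at $1$, is nonincreasing while $R^j\le t_\rho$, and is nondecreasing afterwards.
Hence $r_j:=\Pi_j/\Pi_J\in(0,1]$ for $0\le j\le J$.
Start from $r=r_0$.
The first trial $R^j$ of iteration $j\le J$ is accepted, because $(r_{j-1}\theta(R^j))^2=r_{j-1}r_j\le1$.
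We thus arrive at $r_J=1$.

To arrange $\Pi_J\ge1$, we average
\[
\tfrac12\log\Pi_J\ge\sum_{j=1}^J\log|R^j\lambda_+-1|
\]
over $\lambda_-\in[\mu,(1+\epsilon)\mu]$.
Put $\delta=\log R\le\log4$.
The mean of $\log|x|$ over an interval of length $l$ is at least $\log(l/(2e))$.
So each of the at most $\delta^{-1}\log8$ terms with $R^j\le8$ has mean at least $-\log(2e\kappa/\epsilon)$.
Every other term is at least $\log(R^j/4)>0$.
For large $\kappa$, at least $(8\delta)^{-1}\log\kappa$ of these have $R^j\ge\kappa^{1/4}$.
The mean of the sum is therefore at least
\[
\frac1\delta\Big[\frac{\log\kappa}8\Big(\frac{\log\kappa}4-\log4\Big)-\log8\,\log\frac{2e\kappa}\epsilon\Big].
\]
This is positive for $\kappa\ge\kappa_0(\epsilon)$, independently of $\rho$.
\end{proof}

We can now optimize over the whole interval $0<\rho<1$.

\begin{theorem}\label{Thm:optimal}
For all sufficiently large $\kappa$, the function $S(\cdot,\kappa)$ attains its maximum on $(0,1)$, and
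\[
\max_{0<\rho<1}S(\rho,\kappa)=\Lambda-(\Lambda-1)\sqrt{\frac\Lambda\kappa}+O\Big(\frac1\kappa\Big).
\]
The choice $\rho_0=(\Lambda\kappa)^{-1/2}$ attains this value up to $O(1/\kappa)$, and every maximizer satisfies $\rho/\rho_0\to1$ as $\kappa\to\infty$.
\end{theorem}
\begin{proof}
For $\mu<\rho\le1/4$, Lemmas~\ref{Lem:cycle} and~\ref{Lem:poly}(c) give
\begin{equation}\label{S}
S(\rho,\kappa)\le1+\frac\mu{\gamma_0}\,z\,\phi(\mu/s).
\end{equation}
By Theorem~\ref{Thm:exact}, equality holds for $6\mu\le\rho\le1/16$.
We have $\mu/\gamma_0=1+O(\mu)$.
When $s$ and $\mu/s$ are small, Lemma~\ref{Lem:poly}(d) gives
\begin{equation}\label{expansion}
z\,\phi(\mu/s)=(\Lambda-1)\Big[1-\frac12\Big(\Lambda s+\frac\mu s\Big)+O\Big(s^2+\frac{\mu^2}{s^2}\Big)\Big].
\end{equation}
The minimum of $\Lambda s+\mu/s$ is $2\sqrt{\Lambda\mu}$, attained at $s=\rho_0$.
For $\rho=\rho_0$ we have $s=\rho_0+O(\mu)$, so $S(\rho_0,\kappa)$ has the stated expansion.

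Now let $\rho=\rho(\kappa)$ be any parameters with $S(\rho,\kappa)\ge S(\rho_0,\kappa)$.
By Lemmas~\ref{Lem:cycle} and~\ref{Lem:trap}, $S\le1$ for $\rho\le\mu$, and $S\le4+o(1)$ uniformly for $\rho\ge1/4$.
Since $\Lambda>4$, it follows that $\mu<\rho<1/4$ for large $\kappa$.
As $z<\Lambda-1$ and $\phi<1$, \eqref{S} forces $z\to\Lambda-1$ and $\phi(\mu/s)\to1$.
That is, $s\to0$ and $\mu/s\to0$.
Then \eqref{expansion} yields $\Lambda s+\mu/s\le(2+o(1))\sqrt{\Lambda\mu}$.
Hence $s/\rho_0\to1$, and also $\rho/\rho_0\to1$, because $\rho=(s+\mu)/(1+s)$.

It therefore suffices to maximize over $[\rho_0/2,2\rho_0]$.
On this interval \eqref{S} is an equality, its right-hand side is continuous, and the remainder in \eqref{expansion} is $O(\mu)$.
\end{proof}

In particular, for large $\kappa$ and every $\rho$, the worst-case number of iterations per digit of accuracy is of order $\kappa$.

For fixed $\rho$, Proposition~\ref{Prop:two} gives $\liminf_{\kappa\to\infty}S\ge2$, and Lemma~\ref{Lem:trap} gives $\limsup_{\kappa\to\infty}S\le t_\rho$ if $\rho\ge1/4$.
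If $\rho\le1/16$, then $S\to1+z$, with $z$ evaluated at $s=\rho/(1-\rho)$.
Some values follow; the last three are rounded.
\[
\begin{array}{c|cccccc}
\rho&0.9&0.7&0.5&1/16&1/100&(\Lambda\kappa)^{-1/2}\\ \hline
S\text{ as }\kappa\to\infty&\text{in }[2,2.10]&\text{in }[2,2.05]&2&4.11&4.51&4.59
\end{array}
\]

The analysis also applies to the classical Armijo rule, which restarts each search from a fixed step size.

\begin{corollary}
Let $1/\kappa<\rho\le1/16$ and $J\ge1$.
Consider gradient descent on quadratics $\Phi$ whose Hessian has its spectrum in $[L/\kappa,L]$.
Let the step size be the largest $h\in\{\rho^{-j}/L:0\le j\le J\}$ such that
\[
\Phi(x-h\nabla\Phi(x))\le\Phi(x)-\tfrac h2|\nabla\Phi(x)|^2 .
\]
Then the worst-case factor is $\max\{1-\rho,q_*\}$.
For $\rho=(\Lambda\kappa)^{-1/2}$, the worst-case rate divided by that of exact line search tends to $\Lambda/2=2.2955\ldots$ as $\kappa\to\infty$.
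\end{corollary}
\begin{proof}
With $T=\nabla^2\Phi/L$, $t=hL$, and the Euclidean norm, the criterion is $Q_t\ge0$.
The proof of Theorem~\ref{Thm:upper} uses (B) only for steps equal to $1$, where it holds here.
In the example of Lemma~\ref{Lem:cycle}, if $R^2\mu<1$, then \eqref{third} gives $r\theta(R^2)>\alpha^2/\rho\ge1$ for every $r\in I$.
Hence steps $t\ge R^2$ are always rejected, and the example is unchanged.
Exact line search has the worst-case factor $(\kappa-1)/(\kappa+1)$.
\end{proof}

\section{Nonquadratic energies}\label{Sec:nonlinear}
We return to \eqref{model}.
The iteration map of Algorithm~\ref{Alg} is discontinuous, so it cannot simply be linearized at $u^*$.
Instead, we use that the estimates of Section~\ref{Sec:upper} are uniform over admissible runs.

\begin{theorem}\label{Thm:nonlinear}
Suppose that Assumption~\ref{Ass} holds, that $E$ is $C^2$ near $u^*$, and that $a=E''(u^*)$ is coercive.
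Define $T$ and the norm from $a$, and let $\lambda_{\min}(T)\ge1/\kappa$.
If $1/\kappa<\rho\le1/16$ and the iterates of Algorithm~\ref{Alg} converge to $u^*$, then
\[
\limsup_{n\to\infty}\|u^{(n)}-u^*\|^{1/n}\le\max\{1-\rho,q_*\}.
\]
Consequently, Theorems~\ref{Thm:exact} and~\ref{Thm:optimal} remain valid when the supremum defining $q(\rho,\kappa)$ is taken over all such energies and convergent iterations.
\end{theorem}
\begin{proof}
We may assume that $e_n\ne0$ for all $n$.
Expanding \eqref{test} at $u^*$ shows that the quadratic form of $a$ satisfies Assumption~\ref{Ass}, so $T\le I$.

Let $v=u^*+e$ with $e$ small.
By the implicit function theorem, the $k$th local problem has a critical point $w_k=-P_ke+o(\|e\|)$.
Its Hessian there is coercive, so by convexity this is the unique local solution.
For bounded $t$, the new error is thus $(I-tT)e+o(\|e\|)$.
The right-hand side of \eqref{test} minus its left-hand side equals \eqref{slack} up to $o(\|e\|^2)$.

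For $t=2\kappa$, the expression \eqref{slack} is at most $-\mu\|e\|^2$, so this step is rejected when $e$ is small.
By convexity, the step sizes that satisfy \eqref{test} form an interval starting at $0$.
Hence $t_n<2\kappa$ for large $n$, and the steps take only finitely many values.

Fix $m\ge1$, and choose a subsequence along which $\|e_{n+m}\|/\|e_n\|$ tends to its upper limit.
Passing to a further subsequence, we may assume that $(t_n,\dots,t_{n+m})$ is constant and that the spectral measures of $e_n/\|e_n\|$ converge weakly to a probability measure $\sigma_0$ on $[\mu,1]$.
By induction,
\[
e_{n+i}=\prod_{j=1}^i(I-t_{n+j}T)\,e_n+o(\|e_n\|),\qquad 0\le i\le m .
\]
Divide the acceptance and rejection inequalities of these $m$ iterations by $\|e_n\|^2$.
Up to $o(1)$, they involve only integrals of fixed polynomials, so in the limit they become (A) and (B).
Thus $\sigma_0$ and the fixed steps form an admissible run.

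For $\bar q>\max\{1-\rho,q_*\}$, Theorem~\ref{Thm:upper} now gives
$\limsup_n\|e_{n+m}\|/\|e_n\|\le C\bar q^{\,m}$, with $C$ independent of $m$.
Hence $\limsup_n\|e_n\|^{1/n}\le C^{1/m}\bar q$.
Letting $m\to\infty$ and then decreasing $\bar q$ proves the estimate.
The last assertion follows because the enlarged class contains the examples of Section~\ref{Sec:optimal}.
\end{proof}

Under the stable decomposition assumption of~\cite{Park22}, the energies converge to $E(u^*)$ from every initial guess of finite energy~\cite[section~3]{Park22}.
Convexity and the coercive Hessian then give $u^{(n)}\to u^*$.
Theorem~\ref{Thm:nonlinear} covers, for example, finite element discretizations of the $p$-Laplacian with $p\ge2$ whenever the Hessian at the discrete solution is positive definite.
See~\cite{LP} for the plain method on this problem.

\section{Further acceleration by Ritz steps}\label{Sec:Ritz}
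One may ask whether the bound $\Lambda$ is forced by the criterion \eqref{test}, by the use of energy values alone, or by the absence of momentum.
For quadratic energies, none of these is the cause.

We use reciprocals of Ritz values as step sizes, as in Fletcher's limited memory steepest descent method~\cite{Fletcher}, and the classical relation between conjugate gradients and Gauss quadrature~\cite{GM}.
The additional observations are that the energies appearing in \eqref{test} determine these steps, and that in increasing order every one of them is accepted.

\begin{theorem}\label{Thm:CG}
Let $E$ be quadratic as in Section~\ref{Sec:ASM}, and let $m\ge1$.
Take $m$ plain steps from $u^{(0)}\ne u^*$.
The energies that occur in \eqref{test} during these steps determine $m'\le m$ further step sizes, each of which satisfies \eqref{test}, such that
\[
E(u^{(m+m')})\le E(u^{(m)}_{\rm CG}).
\]
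Here $u^{(m)}_{\rm CG}$ is the $m$th conjugate gradient iterate from $u^{(0)}$ with the additive Schwarz preconditioner.
\end{theorem}
\begin{proof}
Let $d\nu=\lambda^2d\sigma_0$, where $\sigma_0$ is the spectral measure of $e_0$.
For $0\le j<m$, with $w_k$ the local corrections at $u^{(j)}$, we have
\begin{align*}
2\tau_0\sum_k\big(E(u^{(j)})-E(u^{(j)}+w_k)\big)&=\int(1-\lambda)^{2j}\,d\nu,\\
2\big(E(u^{(j)})-E(u^{(j+1)})\big)&=\int\big((1-\lambda)^{2j}+(1-\lambda)^{2j+1}\big)\,d\nu .
\end{align*}
The energies therefore determine the moments of $\nu$ up to order $2m-1$.
These determine $m'=\min\{m,\#\operatorname{supp}\nu\}$ and the $m'$-point Gauss rule of $\nu$.
This rule has positive weights and nodes $1\ge\xi_1>\dots>\xi_{m'}\ge\mu$, and it is exact up to degree $2m'-1$.

Take the steps $t_{m+i}=1/\xi_i$, and put $p_i(\lambda)=\prod_{j\le i}(1-\lambda/\xi_j)$.
The factor $1-\lambda/\xi_i$ changes sign at $\xi_i$, and $(1-\lambda)^{2m}$ is decreasing on $[\mu,1]$.
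Hence
\[
Q_{1/\xi_i}(\sigma_{m+i-1})=\int\Big(1-\frac\lambda{\xi_i}\Big)p_{i-1}^2(1-\lambda)^{2m}d\nu
\ge(1-\xi_i)^{2m}\int\Big(1-\frac\lambda{\xi_i}\Big)p_{i-1}^2\,d\nu .
\]
The last integrand has degree $2i-1$, vanishes at $\xi_1,\dots,\xi_i$, and is nonnegative at the other nodes.
Its integral is thus nonnegative, and the step is accepted.

The Gauss rule also shows that $p_{m'}$ is $\nu$-orthogonal to all polynomials of degree less than $m'$.
It therefore minimizes $\|p(T)e_0\|_a^2=\int\lambda^{-1}p^2d\nu$ among polynomials of degree at most $m'$ with $p(0)=1$.
If $m'<m$, it vanishes on the support of $\nu$.
In either case $p_{m'}(T)e_0=u^{(m)}_{\rm CG}-u^*$.
Finally, $e_{m+m'}=(I-T)^mp_{m'}(T)e_0$ and $\|I-T\|_a\le1$.
\end{proof}

Accepted steps do not increase the energy.
Repeating the construction with $m=1,2,4,\dots$ therefore reduces the error by a factor $\varepsilon$ in $O(\sqrt\kappa\log(2/\varepsilon))$ iterations, without knowledge of $\kappa$.
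This is a statement about exact arithmetic.
Recovering nodes from moments is ill conditioned, and we do not propose the construction as a practical solver.

\section{Conclusion}\label{Sec:conclusion}
We determined the worst-case gain of the backtracking strategy of~\cite{Park22} for exact local solvers and energies with a nondegenerate $C^2$ minimizer.
For large $\kappa$, the optimal adjustment parameter is asymptotic to $(\Lambda\kappa)^{-1/2}$, and the speed-up approaches $\Lambda=4.5911\ldots$ from below.
Most of this gain is already obtained with a fixed small value such as $\rho=1/16$.
An improvement of the order in $\kappa$ requires a different rule for proposing step sizes; for quadratic energies, the acceptance criterion can be kept.

For $1/16<\rho<1$ we proved bounds, which suffice to locate the optimum, but not an exact formula for finite $\kappa$.
Our results do not cover inexact local solvers or energies that are nonsmooth at the solution, such as obstacle problems with active constraints.

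\end{document}
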